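# ON SUBSET SELECTION WITH CROSS-VALIDATED BANDWIDTHS IN NON-PARAMETRIC STOCHASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the regressors selected when a smoothly weighted leave-one-out criterion for the Gaussian kernel estimate is minimized over both the subset and the bandwidth, the latter in a sufficiently wide polynomial range. The observations are stationary and absolutely regular at a super-polynomial rate, the response has all moments, and the regressors have locally positive Lipschitz densities and no near-ties in time. Suppose that $d$ regressors are relevant and that the regression function has Hölder exponent $\mu\in(0,1]$. Under a non-vanishing bias condition, the selection is strongly consistent if $\mu\ge(d-5)/(d+1)$. For every smaller positive $\mu$ there is an i.i.d. counterexample. In this setting, this determines when a conjecture of Yao and Tong (1994) holds. The example also contradicts their theorem for deterministic bandwidths as it is stated. If the bandwidth for $k$ regressors is capped at order $N^{-1/(k+2)}$, consistency holds for every $d$, with the smoothness and bias conditions replaced by local boundedness.

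*Key words and phrases:* Absolutely regular, cross-validation, data-driven bandwidth, Hölder continuity, kernel estimation, lacunary series, subset selection.

## 0. Introduction

Cross-validation of a kernel estimate can identify the relevant regressors of a time series without an explicit penalty. Following the work of Cheng and Tong (1992) on order determination, Yao and Tong (1994) stated a consistency theorem of this kind for absolutely regular observations, a Lipschitz design density, and a regression function with any Hölder exponent $\mu>0$. Their bandwidths are deterministic and are constrained in terms of $\mu$. In their numerical work the bandwidths are cross-validated, and they conjectured that consistency persists for such a choice.

The closest result on data-driven bandwidths is that of Zhang (1991), who treated the number of covariates for i.i.d. observations. Related time series results are due to Vieu (1995) and Gao and Tong (2004). Tschernig and Yang (2000) proved consistency of a final prediction error criterion for twice differentiable autoregressions. Hall, Li and Racine (2007) showed that cross-validation smooths out irrelevant regressors which are independent of the other variables. Conn and Li (2019) obtained oracle rates for cross-validated bandwidth matrices. Comminges and Dalalyan (2012) gave sharp conditions for selection among many candidates by other methods.

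The usual reason for consistency is that the risk with $k$ regressors has exact order $N^{-4/(k+4)}$, so that competing subsets are separated by their rates. The general theory of Yang (2007) likewise assumes that one competitor has an asymptotically smaller loss. A Hölder condition gives no such separation. It allows the bias to stay almost constant over long ranges of bandwidths, a phenomenon familiar from adaptive confidence bands (Giné and Nickl (2010)). The selection then depends on lower order terms. We know of no earlier result which decides the question for a whole Hölder class.

We show that the answer changes at $\mu=(d-5)/(d+1)$, where $d$ is the number of relevant regressors. An informal explanation is as follows. An oscillation of wavelength $w$ and amplitude $w^\mu$ cannot be estimated when $w\ll N^{-1/(2\mu+d)}$. An irrelevant regressor may carry information on its phase, and under a Lipschitz density this information is worth about $w^{2+2\mu}$ in risk. The extra regressor costs about $N^{-4/(d+5)}$. The two amounts balance at the stated exponent.

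Our positive results concern the Gaussian kernel, a fixed number of candidates and a criterion with a smooth weight. They allow unbounded regressors and serially correlated errors, and they give almost sure consistency. They require stronger moment and mixing conditions than Yao and Tong (1994), together with a condition against near-ties. They therefore do not contain the earlier statement. No correct theorem can contain it, because our counterexample satisfies all of its hypotheses.

The model is set out in §1. In §2 we state the three theorems and deduce the two positive ones from two lemmas. Examples, including the counterexample, occupy §3. The two lemmas are proved in the appendices.

## 1. Model

Let $\{(Y_t,X_t)\}$ be strictly stationary with $Y_t\in R$ and $X_t\in R^L$, observed for $1\le t\le N$. Write
$$Y_t=F(X_t)+\epsilon_t,\qquad F(X_t)=E(Y_t\mid X_t),$$
and let $(Y,X,\epsilon)$ denote a generic term. Throughout, $S$ is a non-empty subset of $\{1,\ldots,L\}$, $k$ is its size, and $x_S=(x_i)_{i\in S}$.

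Fix a non-negative $\chi\in C_c^\infty(R^L)$. We use the weight $W=\chi^2$ and denote its support by $G$. Put
$$\sigma^2(S)=\inf_\varphi E[W(X)\{Y-\varphi(X_S)\}^2].$$
The subset to be identified is labelled $S_0=\{1,\ldots,d\}$, with $d\ge1$.

**(A1)** $F(x)$ depends only on $x_{S_0}$. Moreover $\sigma^2(S_0)>0$, and $\sigma^2(S)>\sigma^2(S_0)$ whenever $S\not\supseteq S_0$.

Thus each member of $S_0$ matters in the region where the weight is positive.

## 2. Cross-Validatory Selection

The letters $c$ and $C$ stand for positive constants whose values may change. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $H^1$ for the first order $L^2$ Sobolev space.

**(A2)** Each $X_S$ has a bounded density $f_S$. On a bounded open neighbourhood $O$ of $G$, the functions $x\mapsto f_S(x_S)$ are Lipschitz and bounded away from zero. We write $f$ for the density of $X$.

**(A3)** $|F(x)-F(x')|\le C|x-x'|^\mu$ on $O$, where $0\le\mu\le1$. For $\mu=0$ this means only that $F$ is bounded on $O$.

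**(A4)** For every $p>0$, $E|Y|^p<\infty$ and the absolute regularity coefficients of $\{(Y_t,X_t)\}$ satisfy $\beta_n=O(n^{-p})$.

**(A5)** For some $\alpha>0$ and all $u>0$, $\sup_{t\ge2}P(|X_{t,S_0}-X_{1,S_0}|\le u)\le Cu^\alpha$.

**(A6)** For each $S\supsetneq S_0$ there is $\varphi\in C_c^\infty(R^L)$ with $\int F\,\mathrm{div}\{f_S^2\nabla(\chi\varphi)\}\,dx\ne0$.

**Remark 1.** For twice continuously differentiable $F$, (A6) is the usual requirement that the leading bias term $\Delta F+2\nabla F\cdot\nabla\log f_S$ does not vanish almost everywhere on $\{W>0\}$. It holds automatically when $\chi F\notin H^1$; see Lemma 2(iv).

Let $K_h$ be the centred normal density with covariance $h^2$ times the identity, in the dimension of its argument. Define
$$\hat F^{(s)}_{S,h}(x)=\frac{\sum_{t\ne s}K_h(x_S-X_{t,S})Y_t}{\sum_{t\ne s}K_h(x_S-X_{t,S})},\qquad 
\mathrm{CV}(S,h)=\frac1N\sum_{s=1}^NW(X_s)\{Y_s-\hat F^{(s)}_{S,h}(X_s)\}^2 .$$
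Fix $0<\kappa<1/(L+4)$ and $c_0>0$, and put
$$I_k=[N^{-(1-\kappa)/k},\,N^{-\kappa}],\qquad I_k^*=[N^{-(1-\kappa)/k},\,c_0N^{-1/(k+2)}].$$
Ranges such as $I_k$ go back to Härdle and Marron (1985).

**The criterion.** Let $\hat S$ be the subset in any minimizer of $\mathrm{CV}(S,h)$ over all $S$ and all $h\in I_k$. Define $\hat S^*$ in the same way with $I_k^*$ in place of $I_k$.

**Theorem 1.** *Assume* (A1)–(A6), *and suppose that*
$$\mu\ge\frac{d-5}{d+1},\qquad (1+\mu)(1-\kappa)(d+5)\ge2d. \tag{2.1}$$
*Then $P(\hat S\ne S_0)=O(N^{-p})$ for every $p$. In particular, almost surely $\hat S=S_0$ for all large $N$.*

**Remark 2.** When $\mu>0$, the second inequality in (2.1) follows from the first for all small $\kappa$. The theorem thus covers every positive Hölder exponent when $d\le5$, and Lipschitz functions for every $d$. When $d\le4$ and $\kappa\le1/9$, it requires no continuity of $F$. We do not decide the case $d=5$, $\mu=0$ for the range $I_k$.

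A cap on the bandwidth removes both (2.1) and (A6).

**Theorem 2.** *Assume* (A1)–(A5) *with $\mu=0$. Then, for every $d$, the conclusions of Theorem 1 hold for $\hat S^*$.*

The threshold in Theorem 1 cannot be lowered.

**Theorem 3.** *Let $d\ge6$, $L=d+1$ and $0<\mu<(d-5)/(d+1)$. There are bounded i.i.d. observations and a weight $W$ with the following properties.*

(i) *Conditions* (A1)–(A6) *hold, but for every admissible $\kappa$,*
$$\limsup_{N\to\infty}P(\hat S=\{1,\ldots,d+1\})=1.$$

(ii) *With the Gaussian kernel and bandwidths $N^{-1/(2k+\mu)}$, conditions* (M1)–(M7) *and* (K1)–(K5) *of Yao and Tong* (1994) *hold with optimum subset $S_0$. Nevertheless, along a subsequence their unweighted criterion selects $\{1,\ldots,d+1\}$ with probability tending to one.*

**Remark 3.** The difficulty in Yao and Tong (1994) lies in their Lemma 1(ii). It omits the squared bias, which their conditions do not force to be $o\{(Nh^k)^{-1}\}$.

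Theorem 3 is proved in §3. For the other two we need some conventions. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. Following Erdős, Knowles and Yau (2013), we write $Z\prec z$, or $Z=O_\prec(z)$, if $|Z|\le N^\varepsilon z$ w.h.p. for each $\varepsilon>0$. All bounds are for large $N$ and are uniform in the bandwidths. We may therefore intersect polynomially many such events.

Define
$$a_{S,h}(x)=EK_h(x_S-X_S),\qquad A_{S,h}(x)=\frac{E\{K_h(x_S-X_S)Y\}}{a_{S,h}(x)},$$
$$B(S,h)=\int Wf\,(F-A_{S,h})^2dx,\qquad V(S,h)=\frac1{Nh^k}.$$
Let $\varrho(S,h)=\|g_0\|+\|g_1\|$, where, for $z\in R^k$,
$$g_j(z)=\int \frac{Wf\,(F-A_{S,h})A_{S,h}^j}{a_{S,h}}(x)\,K_h(x_S-z)\,dx .$$

**Lemma 1.** *Assume* (A1)–(A5), *and let $h\in I_k$.*

(i) *For every $S$, $\mathrm{CV}(S,h)=\sigma^2(S_0)+B(S,h)+O_\prec(N^{-\kappa/2})$. Also, w.h.p., $|\partial\,\mathrm{CV}(S,h)/\partial h|\le N^C$ throughout $I_k$.*

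(ii) *If $S\supseteq S_0$, then $B(S,h)\to0$, $\varrho(S,h)\le C$, and*
$$\mathrm{CV}(S,h)=\sigma^2(S_0)+B(S,h)+\gamma V(S,h)+\nu(S,h)+O_\prec\{N^{-1/2}\varrho(S,h)\}.$$
*Here $c\le\gamma\le C$ w.h.p., $\nu(S,h)\prec N^{-1/2}$, and for $h'\in I_d$,*
$$\nu(S,h)-\nu(S_0,h')\prec N^{-1}+N^{-1/2}\|W^{1/2}(A_{S,h}-A_{S_0,h'})\|.$$

The second lemma compares two biases without evaluating either. For $u>0$, let $\Pi_u$ be the projection of $L^2(R^L)$ onto frequencies $|\omega|\le1/u$. Given $S\supsetneq S_0$ and $h$, put $\Xi=\chi(F-A_{S,h})$, with unitary Fourier transform $\hat\Xi$, and define
$$\mathcal E(u)=\|\Pi_u\Xi\|^2,\qquad \eta(u)^2=\int_{|\omega|>1/u}\frac{|\hat\Xi|^2}{|\omega|^2}\,d\omega,\qquad \|\Xi\|_{-1}^2=\int\frac{|\hat\Xi|^2}{1+|\omega|^2}\,d\omega .$$

**Lemma 2.** *Assume* (A1)–(A4). *Let $S\supsetneq S_0$, $h\in I_k$, and $\ell=N^\varepsilon$ for a fixed $\varepsilon>0$. For $N^{-1}\le h'\le h/\ell^2$, put*
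$$\delta=\ell^2h'/h,\qquad\eta=\eta(h'),\qquad M=\mathcal E\{h'/(2\ell)\}^{1/2}+\eta+h^2.$$

(i) $B(S,h)-B(S_0,h')\ge c\,\mathcal E(h')-C\eta^2-C\delta M^2$.

(ii) $\|\chi(A_{S,h}-A_{S_0,h'})\|+\varrho(S,h)+\varrho(S_0,h')\le CM$.

(iii) *$\|(1-\Pi_u)\Xi\|\le Cu^\mu$ for $N^{-1}\le u\le h/\ell$. If $\chi F\in H^1$, this holds with $\mu=1$.*

(iv) *Under* (A6), *$\liminf_{h\to0}h^{-2}\|\Xi\|_{-1}>0$. If $\chi F\notin H^1$, then* (A6) *holds and this limit is infinite.*

**Proof of Theorems 1 and 2.** By the derivative bound in Lemma 1(i), it suffices to prove the following for each $S\ne S_0$ and each $h$ in a sufficiently fine grid of polynomial size: there is an admissible deterministic $h'$ such that $\mathrm{CV}(S,h)-\mathrm{CV}(S_0,h')\ge c/N$ w.h.p.

If $S\not\supseteq S_0$, then $\sigma^2(S_0)+B(S,h)\ge\sigma^2(S)$, whereas $B(S_0,h')\to0$. The claim follows from (A1) and Lemma 1(i). Henceforth let $S\supsetneq S_0$ and $V=V(S,h)$, and note that $NV\ge N^\kappa$. The exponent $\mu$ enters the lemmas only through Lemma 2(iii). In Theorem 1 we may therefore take $\mu=1$ when $\chi F\in H^1$.

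*Step 1: Choice of $h'$.* Let $h_0=N^{-(1-\kappa)/d}$. Let $h_1$ be the smaller of $hN^{-\theta}$ and the largest admissible bandwidth for $S_0$. For a sufficiently small constant $\theta\in(0,1/(d+2))$,
$$h_1\ge N^\theta h_0,\qquad V(S_0,h_1)=o(V).$$
Indeed, $h\ge N^{-(1-\kappa)/(d+1)}$ and $V(S_0,hN^{-\theta})\le N^{d\theta-\kappa}V$. In Theorem 2, $V(S_0,\cdot)$ is of order $N^{-2/(d+2)}$ at the cap, while $V\ge cN^{-2/(d+3)}$.

Put
$$w=\max\{N^{-1/(2\mu+d)},h_0\},\qquad V_*(u)=\frac1{Nu^d}+h_0^{2\mu}(h_0/u)^{1/\theta}.$$
Then $w^{2\mu}\le V_*(w)\le2w^{2\mu}$ and $V_*(h_1)=o(V)$. Let $w'=\min(w,h_1)$, and let $C_1$ be a large constant. Take $h'$ to be the smallest $u\in[w',h_1]$ with $\mathcal E(u)\ge C_1V_*(u)$, and take $h'=h_1$ if there is none. This balancing device, in the spirit of Lepski (1990), is used only in the proof. The bandwidth $h'$ is admissible, and in both cases
$$V(S_0,h')\le V_*(h')\le\mathcal E(h')/C_1+o(V). \tag{2.2}$$

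*Step 2: The unresolved frequencies.* We claim that
$$\mathcal E(u)-\mathcal E(h')\le C\min\{V_*(u),w^{2\mu}\},\qquad 0<u<h'. \tag{2.3}$$
If $w'\le u<h'$, then $w'=w$, and (2.3) follows from the definition of $h'$. If $u<w'$, use in addition that $\mathcal E(u)-\mathcal E(w')\le Cw^{2\mu}$ by Lemma 2(iii), and that $V_*(u)\ge w^{2\mu}$.

Fubini's theorem now gives
$$\eta^2=\int_0^{h'}2u\{\mathcal E(u)-\mathcal E(h')\}\,du\le C\Big\{w^{2+2\mu}+\int_w^1uV_*(u)\,du\Big\}\le C\tau, \tag{2.4}$$
where $\tau=w^{2+2\mu}+N^{-1}\log N$.

*Step 3: The cost of an extra regressor.* Put $\Lambda=V+\mathcal E(h')$. We show that
$$\tau=o(\Lambda),\qquad h^4=O(\Lambda). \tag{2.5}$$
Since $\|\Xi\|_{-1}^2\le\mathcal E(h')+\eta^2$, it suffices by (2.4) to prove this with $\Lambda_0=V+\|\Xi\|_{-1}^2$ in place of $\Lambda$.

In Theorem 2, $h^4\le CV$ and $\tau\le CN^{-2(1-\kappa)/d}=o(N^{-2/(d+3)})=o(V)$.

In Theorem 1, Lemma 2(iv) gives
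$$\Lambda_0\ge c\{(Nh^{d+1})^{-1}+h^4\}\ge cN^{-4/(d+5)}.$$
If $\chi F\in H^1$, then $\mu=1$ and $\tau=o(N^{-4/(d+5)})$. Otherwise $\|\Xi\|_{-1}^2/h^4\to\infty$, so that $N^{4/(d+5)}\Lambda_0\to\infty$. The two inequalities (2.1) say exactly that $w^{2+2\mu}\le N^{-4/(d+5)}$. Hence (2.5) holds in this case too.

*Step 4: Conclusion.* By (2.2)–(2.5), $M^2\le C\ell^{1/\theta}\Lambda$. Also $\delta\le\ell^2N^{-\theta}$ and $N\Lambda\ge N^\kappa$. If $\varepsilon$ is small enough, it follows that $\delta\le1$ and
$$\eta^2+\delta M^2+\ell\,(N^{-1}+N^{-1/2}M)=o(\Lambda).$$
Lemma 1(ii), Lemma 2(i)–(ii) and (2.2) yield, w.h.p.,
$$\mathrm{CV}(S,h)-\mathrm{CV}(S_0,h')\ge c\Lambda-C\,\mathcal E(h')/C_1-o(\Lambda).$$
The constants $c$ and $C$ in this display come from the lemmas and do not depend on $C_1$. For large $C_1$ the right side is at least $c\Lambda/2\ge c/(2N)$, which proves the claim. The almost sure statements follow from the Borel–Cantelli lemma. ∎

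## 3. Examples

**Example 1.** Let $\{U_t\}$ be a stationary Gaussian AR(1) process and $X_t=(U_t,\ldots,U_{t-L+1})$. Consider the threshold model
$$Y_t=1\{U_t+\cdots+U_{t-d+1}>0\}+\epsilon_t,$$
with i.i.d. standard normal errors independent of $\{U_t\}$. If $\chi(0)>0$, then (A1)–(A5) hold with $\mu=0$. The jump excludes $\chi F$ from $H^1$, so (A6) holds too. Theorem 1 applies when $d\le4$ and $\kappa\le1/9$, and Theorem 2 applies for every $d$.

**Example 2.** Let $d$, $L$ and $\mu$ be as in Theorem 3, and put $S_1=\{1,\ldots,d+1\}$. Write points of $R^L$ as $(x,z)$ with $x\in R^d$. Choose non-zero smooth functions $\varphi$ and $\zeta$, bounded by one in absolute value and compactly supported in $(1/3,2/3)^d$ and $(1/3,2/3)$ respectively, with $\int\zeta=0$. Let $n_1=2$ and $n_{j+1}=2^{n_j}$, and set
$$F_j=n_j^{-\mu}\varphi(x)\cos(n_jx_1),\qquad f_j=4^{-j}n_j^{-1}\varphi(x)\zeta(z)\cos(n_jx_1).$$
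Define $F=\sum_jF_j$ and $f=1_{[0,1]^L}+\sum_jf_j$. The observations are i.i.d., $X$ has density $f$, and $\epsilon$ is an independent symmetric sign.

The density $f$ is Lipschitz and at least $5/6$ on the cube, and its $x$-marginal is uniform. The function $F$ is $\mu$-Hölder, since $\sum_jn_j^{-\mu}\min(2,n_ju)\le Cu^\mu$.

We consider two weights, each a product of $L$ copies of a function $W_0$. In the first, $W_0$ is the square of a non-negative smooth function which is supported in $(0,1)$ and equals one on $[1/4,3/4]$. In the second, $W_0=1_{[0,1]}$, which gives the unweighted criterion. Lemma 1 applies to both, as noted at the start of its proof.

The function $F$ is not identically zero, and it vanishes as soon as one $x_i$ leaves $(1/3,2/3)$. Hence (A1) holds for both weights. For the first weight, (A2)–(A5) are immediate. Moreover $\int\chi F\cos(n_jx_1)$ has exact order $n_j^{-\mu}$, whereas it would be $O(n_j^{-1})$ if $\chi F\in H^1$. Thus (A6) holds by Lemma 2(iv).

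The conditions of Yao and Tong (1994) also hold. Their mixing coefficients vanish, one may take their $N_1$ to be $[N/2]$, and the bandwidths in Theorem 3(ii) are those of their Remark 2.

Fix $\lambda>0$ and consider the sample sizes $N=\lceil n_j^{1/\lambda}\rceil$ as $j\to\infty$. Put
$$B_*=\int WfF_j^2=O(N^{-2\mu\lambda}),\qquad e=\tfrac12\,4^{-j}n_j^{-1-\mu}=N^{-(1+\mu)\lambda-o(1)}.$$

**Lemma 3.** *Let $\theta>0$ and $N^{-\lambda+\theta}\le h\le N^{-\theta}$. For either weight, $B(S_0,h)\ge B_*$ up to a negligible error. If also $h^2\le N^{-\theta}e$, then $B(S_1,h)\le B_*-ce^2$.*

**Proof.** Terms of the two series with index above $j$ are negligible. Let $F_<$ and $f_<$ be $F$ and $f$ with the series stopped at $j-1$. Inside the cube their $m$th derivatives are $O(\log^mN)$.

We have $n_jh\ge cN^\theta$. Repeated integration by parts therefore shows that $\cos(n_jx_1)$ and $\cos(2n_jx_1)$ have negligible integrals against any function of bounded support whose $m$th derivatives in $x_1$ are $O(N^Ch^{-m})$ for all $m$. We omit negligible terms below.

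On the support of $\varphi$, $A_{S_0,h}=K_h*F_<$ and $\int Wf\,dz$ is constant. Hence $F_j$ and $F_<-A_{S_0,h}$ are orthogonal in $L^2(Wf)$, which proves the first assertion.

For $S_1$, note that $F_jf_j=e\zeta\varphi^2\{1+\cos(2n_jx_1)\}$. On the cube, therefore,
$$A_{S_1,h}=\frac{K_h*(F_<f_<)+e\,K_h*(\zeta\varphi^2)}{K_h*f_<}.$$
Wherever $\nabla F_<(x)\ne0$, we have $|f_<(x',z')-f_<(x,z')|\le C|x'-x|$ for all $(x',z')$. Taylor's formula then gives $K_h*(F_<f_<)/(K_h*f_<)=F_<+O(h^2\log^2N)$. Thus, uniformly on the cube,
$$R:=A_{S_1,h}-F_<=e\zeta\varphi^2/f_<+o(e).$$
The $m$th derivatives of $R$ are $O(h^{-m})$. So only the non-oscillating part of $f_jF_j$ contributes to $\int WfF_jR$, and this integral equals $e\int\zeta\varphi^2R$. Since $f=f_<+o(1)$,
$$B(S_1,h)=B_*-2\int WfF_jR+\int WfR^2=B_*-e^2\int_{[0,1]^L}\frac{\zeta^2\varphi^4}{f_<}+o(e^2).\qquad ∎$$

**Proof of Theorem 3.** Subsets not containing $S_0$ are rejected w.h.p., as in §2. It remains to compare $S_0$ with $S_1$.

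(i) The hypothesis on $\mu$ allows us to choose
$$\frac1{2\mu+d}<\lambda<\frac2{(1+\mu)(d+5)}.$$
Take $\theta<\kappa$ small, with $\lambda-\theta>1/(2\mu+d)$. If $h\in I_d$ and $h\ge N^{-\lambda+\theta}$, the first assertion of Lemma 3 applies. For smaller $h$, $V(S_0,h)\ge N^{-2\mu/(2\mu+d)}$, which is of larger order than $B_*$. Lemma 1 and a grid argument give
$$\min_{h\in I_d}\mathrm{CV}(S_0,h)\ge\sigma^2(S_0)+B_*-O_\prec(N^{-1/2}).$$
At $h=N^{-1/(d+5)}\in I_{d+1}$ the second assertion of Lemma 3 applies, and so
$$\mathrm{CV}(S_1,h)\le\sigma^2(S_0)+B_*-ce^2+CN^{-4/(d+5)}+O_\prec(N^{-1/2}).$$
The term $e^2$ exceeds both $N^{-4/(d+5)}$ and $N^{-1/2}$ by a power of $N$. Hence $\hat S=S_1$ w.h.p. along the chosen sample sizes.

(ii) Since $2d(1-\mu)>12d/(d+1)>2+\mu+\mu^2$, we have
$$\frac{1+\mu}{2d+\mu}<\frac2{2d+2+\mu}<\frac14.$$
Choose $\lambda$ slightly above $1/(2d+\mu)$, and $\theta$ small. The two assertions of Lemma 3 then apply at $N^{-1/(2d+\mu)}$ and $N^{-1/(2d+2+\mu)}$ respectively. At the latter bandwidth $V(S_1,\cdot)\le N^{-1/2}$, and $e^2$ exceeds $N^{-1/2}$ by a power of $N$. Lemma 1, with $\kappa$ small, completes the proof. ∎

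## Appendix A: Proof of Lemma 1

Write $\xi_t=(Y_t,X_t)$, with law $P$ and generic value $\xi=(y,x)$. By (A4) there are integers $m=N^{o(1)}$ for which $\beta_m$ is negligible. Put $q=\lceil m\log N\rceil$. Call two indices *near* if they differ by at most $q$, and *far* otherwise. The next lemma adapts the moment method of Yoshihara (1976).

**Lemma 4.** *Assume* (A4).

(i) *Let $0\le j\le q$ and $\varphi_t=\varphi(\xi_t,\xi_{t+j})$, where $E\varphi_t=0$ and $E|\varphi_t|^p\prec1$ for every $p$. Then $\sum_{t\le n}\varphi_t\prec1+(NE\varphi_1^2)^{1/2}$ for $n\le N$.*

(ii) *Let $r\in\{2,3\}$ and $N^{-1}\le\varpi\le1$. Let $H$ be a function of $r$ observations with zero $P$-integral in each argument, and let $|H|\le\bar H\prod_i(1+|y_i|)$. Suppose that, for $0\le j<r$, the integral of $\bar H$ over any $j$ arguments is at most $C\varpi^j$, whatever the values of the others. Then the sum of $H(\xi_{t_1},\ldots,\xi_{t_r})$ over pairwise far indices in $\{1,\ldots,N\}$, with any uniformly bounded deterministic coefficients, is $O_\prec(N^{r/2}\varpi^{(r-1)/2})$.*

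**Proof.** For (ii), expand the moment of order $2p$. Sort the $2pr$ indices of each term, and divide them into clusters at gaps larger than $m$. Each cluster has diameter at most $2prm\le q$, so the arguments of any one factor lie in different clusters.

By the definition of $\beta_m$ and induction, making the clusters independent changes their joint law by $O(\beta_m)$ in total variation. The Cauchy–Schwarz inequality and (A4) show that the resulting error is negligible. Once the clusters are independent, a term vanishes if some cluster consists of one index, counted with multiplicity. The other terms have $l\le pr$ clusters, and there are $O(N^lm^{2pr})$ of them for each $l$.

Truncation of the responses bounds each such term by $O_\prec(E\prod\bar H)$ plus a negligible error. Regard the clusters as vertices, joined when they occur in a common factor. In each connected component, order the factors so that each after the first meets an earlier one. Integrate in the reverse order. Every vertex of the component except one contributes a factor $C\varpi$. Each component has at least $r$ vertices, so $E\prod\bar H\le C\varpi^{l(r-1)/r}$. The moment is therefore $O_\prec\{(N\varpi^{(r-1)/r})^{pr}\}$, and Markov's inequality proves (ii).

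For (i), divide the indices at gaps larger than $2q$. By truncation and the Cauchy–Schwarz inequality, a cluster with at least two indices contributes $O_\prec(E\varphi_1^2+N^{-1})$. The moment of order $2p$ is thus $O_\prec\{(1+NE\varphi_1^2)^p\}$. ∎

**Proof of Lemma 1.** Concerning the weight and the densities, we use only that $W$ is bounded with compact support $G$, that the $f_S$ are bounded, and that $a_{S,h}\ge c$ on $G$. This covers both weights of Example 2.

Drop the subscripts from $A_{S,h}$, write $a_h=a_{S,h}$, and put $\varpi=h^k$ and $V=(N\varpi)^{-1}\le N^{-\kappa}$. Truncation of $Y$ shows that $\sup_G|A|\prec1$. If $S\supseteq S_0$, then $A$ is bounded on $G$, by (A3) and the Gaussian tails. In that case Lebesgue's differentiation theorem and dominated convergence give $B(S,h)\to0$. The functions $g_j$ are then uniformly bounded and integrable, so $\varrho\le C$.

For $x\in G$ and $\xi'=(y',x')$, define
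$$J_0(x,\xi')=\frac{K_h(x_S-x'_S)}{a_h(x)}-1,\qquad J_1(x,\xi')=\frac{K_h(x_S-x_S')\{y'-A(x)\}}{a_h(x)}.$$
Both have zero mean in $\xi'$. Let $\Gamma(x,x')=\exp\{-|x_S-x'_S|^2/(2h^2)\}$ and $R=\Gamma+\varpi$. Then
$$\varpi|J_i(x,\xi')|\le CR(x,x')\{1+|y'|+|A(x)|\},\qquad\int R(x,x')\,dP(\xi')\le C\varpi.$$
Lemma 4(i) gives
$$\frac1{N-1}\sum_tJ_i(x,\xi_t)\prec V^{1/2}. \tag{A.1}$$
The left side is Lipschitz in $(x,h)$ with constant $N^C\max_t(1+|Y_t|)$. A grid argument therefore makes (A.1) simultaneous over $G\times I_k$. Deleting any $O(q)$ summands changes the left side by $O_\prec(V)$.

Let $Z_{is}=(N-1)^{-1}\sum_{t\ne s}J_i(X_s,\xi_t)$. For $X_s\in G$,
$$\hat F^{(s)}_{S,h}(X_s)=A(X_s)+\frac{Z_{1s}}{1+Z_{0s}}. \tag{A.2}$$
Put $W_s=W(X_s)$ and $e_s=Y_s-A(X_s)$, and define
$$\nu(S,h)=N^{-1}\sum_sW_se_s^2-\sigma^2(S_0)-B(S,h).$$
This is a centred average, so $\nu(S,h)\prec N^{-1/2}$ by Lemma 4(i). With $A'=A_{S_0,h'}$, the bound on $\nu(S,h)-\nu(S_0,h')$ follows by applying the same lemma to the centred version of $W(A'-A)(2Y-A-A')$. Relations (A.1) and (A.2) now prove the expansion in (i). They also bound the estimated densities away from zero, which gives the derivative bound.

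Let $S\supseteq S_0$. Expansion of (A.2) gives
$$\mathrm{CV}(S,h)=N^{-1}\sum_sW_se_s^2-2\Sigma_1+2\Sigma_2+\Sigma_3+O_\prec(V^{3/2}), \tag{A.3}$$
where $\Sigma_1$, $\Sigma_2$ and $\Sigma_3$ are the averages of $W_se_sZ_{1s}$, $W_se_sZ_{1s}Z_{0s}$ and $W_sZ_{1s}^2$.

By (A5), $E\Gamma(X_s,X_t)^{1/4}\le Ch^{\alpha/2}+e^{-1/(8h)}$ for $s\ne t$. Applying Lemma 4(i) at each lag, we obtain
$$N^{-1}\sum_{0<|s-t|\le q}\{\Gamma(X_s,X_t)^{1/4}+\varpi\}\prec N^{-c}. \tag{A.4}$$

*The term $\Sigma_1$.* This is the average over $s\ne t$ of $H(\xi_s,\xi_t)$, where $H(\xi,\xi')=W(x)\{y-A(x)\}J_1(x,\xi')$. The integral of $H$ over $\xi$ is $H_1(\xi')=y'g_0(x'_S)-g_1(x'_S)$, which has mean zero. By Lemma 4(i), the average of $H_1(\xi_t)$ is $O_\prec(N^{-1}+N^{-1/2}\varrho)$.

Lemma 4(ii) applies to $\varpi(H-H_1)$ with $\bar H=CR$, so far pairs contribute $O_\prec(V\varpi^{1/2})$. Near pairs contribute $O_\prec(VN^{-c})$ by (A.4). Hence
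$$\Sigma_1\prec VN^{-c}+N^{-1/2}\varrho. \tag{A.5}$$

*The terms $\Sigma_2$ and $\Sigma_3$.* Each has the form
$$\frac1{N(N-1)^2}\sum_s\sum_{t,u\ne s}H(\xi_s,\xi_t,\xi_u),\qquad H(\xi,\xi',\xi'')=\psi_i(\xi)J_1(x,\xi')J_i(x,\xi''),$$
with $\psi_0=W(x)\{y-A(x)\}$ for $\Sigma_2$ and $\psi_1=W(x)$ for $\Sigma_3$. We divide the triples into four classes.

(a) *$t\ne u$, and one of them is near $s$.* Sum first over the other index and use (A.1). The contribution is $O_\prec(V^{3/2})$.

(b) *$t\ne u$ are near each other and far from $s$.* We have $\Gamma(x,x')\Gamma(x,x'')\le\Gamma(x,x')^{1/2}\Gamma(x',x'')^{1/4}$. Lemma 4(i) and a grid argument give
$$\sup_{x'}N^{-1}\sum_sW_s\Gamma(X_s,x')^{1/2}\prec\varpi,$$
the sum being negligible when $x'_S$ lies outside a fixed bounded set. It follows that
$$N^{-1}\sum_sW_sR(X_s,X_t)R(X_s,X_u)\prec\varpi\{\Gamma(X_t,X_u)^{1/4}+\varpi\}.$$
By (A.4), the contribution is $O_\prec(VN^{-c})$.

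(c) *The three indices are pairwise far.* Let $H_2=\int H\,dP(\xi)$ and $R_2(x',x'')=\int R(x,x')R(x,x'')\,dP(\xi)$. Then $R_2\le C\varpi$, and the integral of $R_2$ in either argument is at most $C\varpi^2$. Apply Lemma 4(ii) with $r=3$ to $\varpi^2(H-H_2)$, taking $\bar H=C\{R(x,x')R(x,x'')+R_2\}$. Apply it with $r=2$ to $\varpi H_2$, taking $\bar H=CR_2/\varpi$ and, as coefficient, the proportion of indices $s$ far from both $t$ and $u$. The contribution is $O_\prec(VN^{-1/2}+V\varpi^{1/2})$.

(d) *$t=u$.* Put $m_i(x)=\varpi E\{J_1(x,\xi_1)J_i(x,\xi_1)\}$, which is $O_\prec(1)$. As in (A.1), the empirical mean of $\varpi J_1J_i$ is $m_i(x)+O_\prec(V^{1/2})$, uniformly on $G$. A further application of Lemma 4(i) shows that the contribution is $V[E\{\psi_i(\xi_1)m_i(X_1)\}+O_\prec(N^{-c})]$.

It remains to bound the expectations in (d). Conditioning on $X$ gives $|m_0(x)|\le CE\{K_h(x_S-X_S)|F(X)-A(x)|\}\le C$. Hence $|E\psi_0m_0|\le CB(S,h)^{1/2}\to0$. Next,
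$$E\psi_1m_1=E\int\frac{Wf}{a_h^2}(x)\,\varpi K_h^2(x_S-X_S)\{Y-A(x)\}^2dx\le CE(1+Y^2).$$
Let $\bar g(x_S)$ be the integral of $Wf$ over the coordinates outside $S$. We have $E[\{Y-A(x)\}^2\mid X]\ge E(\epsilon^2\mid X)$, and $\varpi K_h^2$ is a constant multiple of $K_{h/\sqrt2}$. Fatou's lemma therefore gives
$$\liminf_{h\to0}E\psi_1m_1\ge cE\{\epsilon^2\bar g(X_S)\}.$$
This is positive by (A1), because $\bar g(X_S)>0$ almost surely on $\{W(X)>0\}$. Substituting (A.5) and (a)–(d) in (A.3) proves (ii). ∎

## Appendix B: Proof of Lemma 2

*Step 1: Localization.* Extend $f_S$, $f_{S_0}$ and $f$ from $O$ to Lipschitz functions $a$, $a'$ and $f$ on $R^L$, bounded above and away from zero. Replace $F$ by $F1_O$. Let $P_h$ denote convolution with $K_h$ on $R^L$, and put
$$a_h=P_ha,\qquad T\varphi=P_h(a\varphi)/a_h.$$
Define $P'$, $a'_{h'}$ and $T'$ in the same way from $h'$ and $a'$.

On $G$, $TF$ differs from $A_{S,h}$, and $T'F$ from $A_{S_0,h'}$, by $O(e^{-c/h^2})$. The same is true of the denominators. Since $\delta\ge N^{-1}$ and $M\ge N^{-2}$, negligible errors can be absorbed in $\delta M$, and we omit them. We may thus work with
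$$A=TF,\quad A'=T'F,\quad\Phi=\chi F,\quad U=\chi A,\quad U'=\chi A',\quad D=U'-U,\quad\Xi=\Phi-U.$$

For bounded Lipschitz $g$, Young's inequality gives the classical commutator bound (cf. Friedrichs (1944))
$$\|P_h(g\varphi)-gP_h\varphi\|\le Ch\|\varphi\|. \tag{B.1}$$
Moreover,
$$(T-P_h)\varphi(x)=\frac1{a_h(x)}\int K_h(x-y)\{a(y)-a_h(x)\}\{\varphi(y)-\varphi(x)\}\,dy,$$
and $|a(y)-a_h(x)|\le C(|x-y|+h)$. Hence
$$\|(T-P_h)\varphi\|\le C\min(h\|\varphi\|,\,h^2\|\nabla\varphi\|). \tag{B.2}$$

Call $\varphi$ *smooth at scale $u$* if $\|\nabla^j\varphi\|\le C_ju^{-j}$ for all $j\ge0$. For $u\ge N^{-1}$, the function $(1-\Pi_{u/\ell})\varphi$ and its Laplacian then have negligible norms. The $j$th derivatives of $A$ and $1/a_h$ are bounded by $C_jh^{-j}$. Hence $U$ is smooth at scale $h$, and similarly $D$ is smooth at scale $h'$.

*Step 2: Commuting the weight.* We show that
$$U=T\Phi+\rho,\qquad\|\rho\|\le Ch^2(1+\|\Delta U\|)^{1/2}. \tag{B.3}$$
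Taylor's formula and the identity $xK_h(x)=-h^2\nabla K_h(x)$ give
$$\chi P_h(aF)-P_h(a\Phi)=-h^2\nabla\chi\cdot\nabla(a_hA)+O(h^2)\quad\text{in }L^2.$$
A non-negative function with bounded second derivatives satisfies $|\nabla\chi|^2\le C\chi$. Also $A$ and $\nabla a_h$ are bounded, and integration by parts gives
$$\int\chi|\nabla A|^2=-\int A\,\Delta U+\tfrac12\int A^2\Delta\chi\le C(1+\|\Delta U\|).$$
This proves (B.3). In the same way, $U'=T'\Phi+\rho'$ with $\|\rho'\|\le Ch'^2(1+\|\Delta U'\|)^{1/2}$.

*Step 3: The high frequencies.* Let $v=h'/(2\ell)$, $b=\Pi_v\Xi$ and $n=\Xi-b$. Then $\Phi=U+b+n$ and $\|b\|\le M$. For bounded Lipschitz $g$, we claim that
$$\|\Pi_{2v}(gn)\|\le C\eta. \tag{B.4}$$
Write $g=g^{(1)}+g^{(2)}$, where $g^{(1)}$ is the convolution of $g$ with a rescaled Schwartz kernel of integral one and spectrum in $|\omega|\le1/(2v)$. Then $|g^{(2)}|\le Cv$ and $|\nabla g^{(2)}|\le C$. If $\varphi=\Pi_{2v}\varphi$, then $g^{(1)}\varphi$ has spectrum in $|\omega|\le1/v$ and is orthogonal to $n$. Also
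$$|\langle g^{(2)}\varphi,n\rangle|\le\eta(v)\|\nabla(g^{(2)}\varphi)\|\le C\eta\,(\|\varphi\|+v\|\nabla\varphi\|)\le C\eta\|\varphi\|.$$
This proves (B.4).

Put $Q=P_{h'/\sqrt2}$, so that $P'=Q^2$. The symbols of $Q$, $P'$ and $P_h$ are at most $e^{-\ell^2/4}$ for $|\omega|>1/(2v)$. Consequently, for any $\varphi$ smooth at scale $h'$,
$$\|Q(gn)\|+\|Tn\|+\|T'n\|\le C\eta,\qquad|\langle gn,\varphi\rangle|\le C\eta\|\varphi\|. \tag{B.5}$$

*Step 4: The curvature of $U$.* Let $y=h^2(1+\|\Delta U\|)$. By (B.3), $(1-T)U=Tb+Tn+\rho$. Using (B.2), (B.5) and $\|\nabla U\|^2\le\|U\|\|\Delta U\|$, we get
$$\|(1-P_h)U\|\le C(M+hy^{1/2}).$$
For $|\omega|\le\ell/h$ we have $h^2|\omega|^2\le C\ell^2(1-e^{-h^2|\omega|^2/2})$. Since $U$ is smooth at scale $h$, it follows that $y\le C\ell^2(M+hy^{1/2})$. As $h^2\le M$,
$$y\le C\ell^4M. \tag{B.6}$$

*Step 5: Proof of* (i) *and* (ii). We have
$$D=(T'-1)U+T'b+T'n+\rho'.$$
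By (B.2) and (B.6), $\|(T'-1)U\|\le C(h'/h)^2y\le C\delta^2M$ and $\|(T'-P')b\|\le Ch'M\le C\delta M$. Since $\|\Delta D\|\le\ell^2h'^{-2}\|D\|$ and $\ell^2h'^2\le\delta^2M$,
$$\|\rho'\|^2\le Ch'^4(1+\|\Delta U\|+\|\Delta D\|)\le C\delta^2M(M+\|D\|).$$
These bounds and $\delta\le1$ imply first that $\|D\|\le CM$, and then that
$$\|D-P'b-T'n\|\le C\delta M. \tag{B.7}$$

For $\varphi\in L^2(R^k)$ of norm one, $\langle g_j,\varphi\rangle=\langle f\Xi,\zeta\rangle$, where $\zeta=\chi A^j\,(K_h*\varphi)(x_S)/a_h$. This function is smooth at scale $h$, and hence at scale $h'$. By (B.5) the inner product is at most $C(\|b\|+\eta)$, so $\varrho(S,h)\le CM$. The same argument with $\Xi-D$ in place of $\Xi$ bounds $\varrho(S_0,h')$. This proves (ii).

Now put $z=\|Qb\|$, so that $\|P'b\|\le z\le M$ and $\|D\|\le C(z+\eta+\delta M)$. We have
$$B(S,h)-B(S_0,h')=\int f\,(2bD+2nD-D^2).$$
By (B.5), $|\int fnD|\le C\eta\|D\|$. By (B.1) and (B.5),
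$$\Big|\int fb\,T'n\Big|=\big|\langle Q(fb/a'_{h'}),\,Q(a'n)\rangle\big|\le C(z+h'M)\eta.$$
Together with (B.7), these bounds give
$$B(S,h)-B(S_0,h')\ge\int f\{2bP'b-(P'b)^2\}-C(z\eta+\eta^2+\delta M^2).$$
Let $\Theta=f^{1/2}b$. By (B.1), the last integral differs by $O(h'M^2)$ from
$$2\langle\Theta,P'\Theta\rangle-\|P'\Theta\|^2\ \ge\ \|Q\Theta\|^2\ \ge\ cz^2-Ch'M^2.$$
The term $Cz\eta$ is at most $cz^2/2$ plus a multiple of $\eta^2$. Finally $z^2\ge e^{-1/2}\mathcal E(h')$, because $v<h'$. This proves (i).

*Step 6: Proof of* (iii) *and* (iv). For $u\le h/\ell$, $\|(1-\Pi_u)U\|$ is negligible. Also $\|(1-\Pi_u)\Phi\|\le C\|(1-P_u)\Phi\|$. The last norm is $O(u^\mu)$ by (A3), and it is $O(u)$ if $\Phi\in H^1$. This proves (iii).

Fix $\varphi\in C_c^\infty(R^L)$ and put $\psi=\chi\varphi$. Since $P_h$ is self-adjoint,
$$\langle\Xi,aa_h\varphi\rangle=\int Fa\{\psi a_h-P_h(a\psi)\}.$$
By Taylor's formula, the expression in braces is $-h^2\nabla\psi\cdot\nabla a_h-\frac12h^2a\Delta\psi+O(h^3)$. Since $\nabla a_h\to\nabla a$ boundedly almost everywhere,
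$$h^{-2}\langle\Xi,aa_h\varphi\rangle\to-\tfrac12\int F\,\mathrm{div}(a^2\nabla\psi).$$
Moreover $\|aa_h\varphi\|_{H^1}\le C\|\varphi\|_{H^1}$, with $C$ independent of $h$ and $\varphi$. Hence
$$\liminf_{h\to0}h^{-2}\|\Xi\|_{-1}\ge c\,\sup_\varphi\frac{|\int F\,\mathrm{div}\{a^2\nabla(\chi\varphi)\}|}{\|\varphi\|_{H^1}}.$$
Condition (A6) says that this supremum is positive. The integral in the numerator equals $\int a^2\Phi\,\Delta\varphi+O(\|\varphi\|_{H^1})$. If the supremum is finite, then $\Delta(a^2\Phi)$ belongs to the dual of $H^1$. As $a^2\Phi\in L^2$, this gives $a^2\Phi\in H^1$, and hence $\Phi\in H^1$. This proves (iv). ∎
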